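# Peer counting in overlay networks with faulty peers: the Tour&Collide method

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of the number $N$ of peers in an overlay network when some peers do not answer and others lie. An initiator may ask any peer it has heard of for its list of neighbours. It is given a lower bound $\lambda$ on the Laplacian spectral gap, an upper bound $D$ on the average degree, and an upper bound $a$ on the number of edges joining liars to other peers. The faulty peers form a minority fixed in advance. They see the past of the execution, but not its future random choices.

We propose the *Tour&Collide* method. For all but $\epsilon N$ initiators, with probability $0.9$, it attains relative error $\epsilon$ within $O((\sqrt{DN/\lambda}+a/\lambda)/\epsilon)$ requests. This holds provided that the bound is at most a small multiple of $N/\log N$, and that at most a small multiple of $\epsilon\lambda N/\log N$ edges join faulty peers to the others. If all degrees lie in $[D/8,D]$ and $\lambda>1$, a variant needs only $O((\sqrt{DN}/\lambda+a/\lambda^2)/\epsilon)$ requests, provided that this is at most a small multiple of $N/(\lambda\log N)$.

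For overlays with degrees in $[D/8,D]$, where $D\ge4$ and $\lambda$ is at most a small multiple of $D$, we prove that no protocol improves on these costs by more than a constant factor.

## 1 Introduction

A member of a peer-to-peer system sees only its overlay neighbours, yet many protocols need an estimate of the size $N$ of the whole system. Massoulié, Le Merrer, Kermarrec and Ganesh [14] showed how to obtain one without contacting everybody. Their Sample&Collide method draws peers by continuous time random walks and counts repetitions. For relative error $\epsilon$, it uses of the order of

$$\frac{\bar d}{\lambda_2}\,\frac{\sqrt N\log N}{\epsilon}\tag{1}$$

messages, where $\bar d$ is the average degree and $\lambda_2$ the Laplacian spectral gap.

That analysis needs every peer to cooperate. The estimate rests on about $\epsilon^{-2}$ collisions, so a few forged collisions can ruin it. Lying peers can also invent identities, or trap a walk for ever. We show that such faults can be tolerated, and we determine what they cost.

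Our method, *Tour&Collide*, marks a set of peers and measures two quantities. One is the probability that a short walk meets a mark. The other is the mean duration of a tour from a mark back to the marks, cut off at a fixed time. An exact identity expresses $N$ through their ratio. Both are means of bounded variables, which limits the influence of a corrupted walk.

Consider for instance an overlay of bounded degree with $\lambda_2\geq\lambda$ and at most $b$ liars, where $\lambda$ and $b$ are known. For all but $\epsilon N$ initiators, the cost is

$$O\Big(\frac{\sqrt{N/\lambda}+b/\lambda}{\epsilon}\Big).$$

This requires the expression to be at most a small multiple of $N/\log N$, and the number of faulty peers, silent or lying, to be at most a small multiple of $\epsilon\lambda N/\log N$. Within this range, silent peers do not change the order of the cost, and neither do the first $\sqrt{\lambda N}$ liars. Even with that many liars, the cost is below (1) by a factor of order $\lambda^{-1/2}\log N$. The general statement is Theorem 1.

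The optimality result of [14] concerns unbiased estimators computed from uniform samples. Our Theorem 2 covers every adaptive way of exploring the overlay. For nearly regular overlays, with $\lambda$ at most a small multiple of the degree, it shows that both terms of the cost are necessary.

Section 2 reviews earlier work. Section 3 describes and analyses the method, Section 4 proves the lower bound, and Section 5 concludes. Two proofs are placed in the appendix.

## 2 Related Work

We group earlier techniques according to whether they trust the peers.

### 2.1 Techniques for reliable peers

Counting by the birthday paradox was proposed by Bawa et al. [2] and developed in [14]. Katzir et al. [11] adapted it to degree-biased samples, and Kanade et al. [10] proved query lower bounds. Kurant et al. [12] use the neighbours of sampled nodes to obtain more collisions. We borrow this idea for our second marking rule.

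Ben-Hamou, Oliveira and Peres [3] count intersections of whole trajectories. On regular graphs with relaxation time $t_{\rm rel}$, they reach constant accuracy in $O(t_{\rm rel}^{3/4}\sqrt N)$ steps, and they show that this is optimal for algorithms which only observe walks. Their lower bound does not apply when stored answers can be reused free of charge. Like their hard instances, ours are inflated random regular graphs.

The Random Tour method of [14] measures the time taken to return to the initiator. Avrachenkov, Ribeiro and Sreedharan [1] shorten the tours by merging many nodes into one. On fault-free graphs of bounded degree, the rate $\sqrt{N/\lambda}/\epsilon$ can be deduced from their variance bound by optimising the number of merged nodes, so we do not claim that special case as new. Their tours have unbounded length, and a single liar can prolong one indefinitely.

### 2.2 Techniques for faulty peers

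The closest work is that of Chatterjee, Pandurangan and Robinson [6,7]. In [7], most nodes of a bounded-degree expander learn $\log N$ up to a constant factor, despite $N^{1-\gamma}$ Byzantine nodes, for any fixed $\gamma>0$. The whole network takes part. The authors observe that the return time and birthday methods fail in their setting.

We estimate $N$ itself within a factor $1\pm\epsilon$, at sublinear cost. The models differ, however. Their messages travel only along overlay edges, their adversary knows future random choices, and they need no bound on the number of faults. Neither result implies the other.

Evans et al. [8] protect a size estimate by making manipulation expensive, at a cost linear in the number of edges. SybilLimit [16] measures an adversary by the number of edges joining it to honest nodes, and exploits the fact that short walks from most nodes avoid these edges. We do the same. Blanc and Valiant [4] use tampering with collisions to separate adaptive from oblivious corruption of a sample. Our lower bound rests on a related effect, although our adversary must choose its peers before the exploration starts.

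We know of no earlier method with accuracy $1\pm\epsilon$ and sublinear cost against lying peers, and of no earlier tight bound on the cost that such peers impose.

## 3 The Tour&Collide method

The overlay is a connected simple graph on a set $\mathcal N$ of $N\geq2$ peers, with degrees $d_v$ and Laplacian $L$. The spectral gap $\lambda_2$ is the second smallest eigenvalue of $L$. For $U\subset\mathcal N$, let $\partial U$ be the set of edges with exactly one end in $U$.

The initiator starts with its own identifier. A *probe* asks a known identifier for its list of neighbours, and cost is the number of probes. A probe takes two messages. The reply contains a bounded number of identifiers when an honest peer has bounded degree; in general we do not charge for its length.

Two sets $B_1\subset B\subset\mathcal N$, with $|B|\le N/2$, are fixed before the execution.

- Peers outside $B$ answer correctly and cannot be impersonated.
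- Peers in $B\setminus B_1$ either answer correctly or remain silent. Silence is detected by a timeout.
- The *liars*, who form $B_1$, answer arbitrarily. They may invent identifiers outside $\mathcal N$, which also answer arbitrarily. An empty list is treated as silence.

One adversary makes all these choices. It knows the graph, the protocol and the past of the execution, but not future random choices.

The initiator is given numbers

$$0<\epsilon\le1/10,\qquad 0<\lambda\le\lambda_2,\qquad D\ge\bar d,\qquad a\ge|\partial B_1|.$$

It needs no bound on $N$. Call the overlay *balanced* if all degrees lie in $[D/8,D]$. On an arbitrary overlay we set $\mu=1$. On an overlay known to be balanced we may instead set $\mu=\max(1,\lambda)$. The target cost is

$$Q=\frac1\epsilon\left(\sqrt{\frac{DN}{\lambda\mu}}+\frac{a}{\lambda\mu}\right).\tag{2}$$

Write $\tau=D/\lambda$ and $A=a/\lambda$. Since $\lambda_2\le \operatorname{tr}L/(N-1)\le2\bar d$, we have $\tau\ge1/2$.

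### 3.1 Basic algorithm

The initiator simulates all walks itself. It probes the current identifier and receives a list, say of length $d$. It then advances the clock of the walk by an exponential variable of mean $\lambda/d$, and moves to a uniform entry of the list. With correct answers, this is the continuous time random walk (CTRW) of [14], with time measured in units of $1/\lambda$.

Let $\ell=\lceil\Gamma/\epsilon\rceil^2$, where $\Gamma$ is a large absolute constant. The algorithm runs in stages indexed by successive powers of two $K$, starting with the least one that is at least $\sqrt\ell\,(1+A)$. In stage $K$, put

$$k=4\log_2K,\qquad M=\Big\lfloor\frac{K}{k\tau\mu}\Big\rfloor,\qquad J=\lceil k\tau\sqrt\ell\,\rceil .$$

A *capped* walk is aborted at its $J$-th jump or at its first unanswered probe. A stage has four steps.

1. **Base.** A single walk, the *scout*, starts at the initiator and is continued from stage to stage. Advance it to time $k$, and call its position $s$. If the scout receives no answer, the algorithm gives up.

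2. **Mark.** Build a set $\mathcal M$ of identifiers, starting from the empty set.
   - If $\mu=1$, make $K$ trials. Each runs a walk from $s$ for time at most $k$, stops as soon as it stands at an unmarked identifier, and marks it. Each mark is probed once, and all trials reuse the stored answer. A trial that reaches a silent mark is abandoned.
   - If $\mu>1$, run $M$ capped walks of duration $2k$ from $s$. For each walk that is not aborted, take the lists reported by its positions at times $k,\dots,2k-1$. Mark their entries, up to $D$ per list.

3. **Collide.** Run $M$ new capped walks of duration $3k$ from $s$. A walk *scores* if it is not aborted and stands at a mark at one or more of the times $2k,\dots,3k-1$. If fewer than $\ell$ walks score, go to the next stage. Let $\bar H$ denote the fraction that score.

4. **Tour.** Run $\ell$ capped walks of duration $k$ from independent uniform marks. For each, record the first time in $\{1,\dots,k-1\}$ at which it stands at a mark, or $k$ if none is observed. With $\bar R$ the mean record, stop and return
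$$\widehat N=|\mathcal M|\,\bar R/\bar H .$$

The first marking rule is internal diffusion limited aggregation [13]. It lets a corrupted trial add only one mark. Under the second rule, $\tau\mu=D$. In both cases, therefore, $|\mathcal M|\le K$.

### 3.2 The truncated tour identity

Let $X$ be the CTRW with generator $-L/\lambda$, and $p_t$ its transition matrix. The subscripts $v$ and ${\rm stat}$ indicate a start at $v$ and a uniform start. The matrix $p_t$ is symmetric and positive semidefinite, with norm at most $e^{-t}$ on functions of zero sum. Hence, for $f$ supported on a set $U$,

$$|p_t(v,v')-1/N|\le e^{-t},\qquad \langle f,p_tf\rangle\le\big(|U|/N+e^{-t}\big)\|f\|^2,\tag{3}$$

where inner products are taken with counting measure.

For $S\subset\mathcal N$, let $T_S$ be the first positive *integer* time at which $X$ is in $S$, and put

$$\rho(S)=\sum_{v\in S}\mathbf E_v\min(T_S,k).$$

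The identity below is a finite-horizon form of Kac's formula [9].

**Proposition 1** *For every $S\subset\mathcal N$,*

$$\mathbf P_{\rm stat}\big(X_j\in S\text{ for some }j\in\{0,\dots,k-1\}\big)=\rho(S)/N .$$

*If $k|S|\le N/12$, then $k|S|/3\le\rho(S)\le k|S|$.*

*Proof:* Decompose the event according to the last such $j$. Its probability is

$$\sum_{j=0}^{k-1}\frac1N\sum_{v\in S}\mathbf P_v(T_S>k-1-j)=\frac{\rho(S)}N .$$

The upper bound on $\rho(S)$ is immediate. For the lower bound, (3) gives

$$\sum_{v\in S}\mathbf P_v(T_S<k)\le\sum_{j=1}^{k-1}\langle\mathbf 1_S,p_j\mathbf 1_S\rangle\le|S|\Big(\frac1{12}+\frac1{e-1}\Big)\le\frac23|S|.\qquad\square$$

### 3.3 Analysis of faults

For the rest of Section 3, assume that

$$\mu Q+\frac{|\partial B|}{\lambda\epsilon}\le\frac{cN}{\log N}.\tag{4}$$

We shall choose absolute constants $\theta\le1/12$, $\Gamma\ge2/\theta$ and $c$, in this order. In the proofs, the constants hidden in $O(\cdot)$ depend on none of the three.

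Put $\xi=\ell^{-1/2}\le\epsilon/\Gamma$ and $K_*=\sqrt{N\tau\mu\ell}$. Let $K_1$ be the first stage with $K_1\ge K_*/\theta$, and let $k_1=4\log_2K_1$. We consider only stages $K\le K_1$. We have $K_1\le4\Gamma\mu Q/\theta$. For $c$ small enough, (4) therefore gives $K_1\le N$ and, in all these stages,

$$kK\le\frac N{12},\qquad \frac{4k|\partial B|}{\lambda N}\le\xi,\qquad \ell k\tau\mu=\frac{kK_*^2}{N}\le K_* .\tag{5}$$

Call a stage *early* if $K<\theta K_*$, and *late* otherwise. There are $O(\log(1/\theta))$ late stages. In each of them $K^2\ge\theta^2N\ell/2\ge N$, and $K/(k\tau\mu)\ge\theta\ell\ge1$ by (5). Since also $K\geq\sqrt\ell$, late stages satisfy

$$Ne^{-k}\le NK^{-4}\le\xi,\qquad M\ge\frac K{2k\tau\mu}.\tag{6}$$

In particular, $p_t(v,v')\le2/N$ for all $t\ge k$ in a late stage.

**True walks.** Couple each simulated walk started in $\mathcal N$ with a *true walk*. This is a CTRW that agrees with the simulation until the latter stops or receives a false answer, and then continues with fresh randomness. The adversary does not see future random choices. Hence, given its starting point, each true walk is a CTRW independent of all that precedes its launch.

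Give a path on a time interval $I$ the weight

$$w(X_I)=\min\Big\{1,\ \mathbf 1\{X\text{ meets }B\text{ during }I\}+\frac{\text{number of jumps during }I}{J}\Big\}.$$

This weight increases with $I$, is subadditive when $I$ is split, and is invariant under time reversal. If the true walk has $w<1$, the capped walk follows it exactly. In all cases, the capped walk costs at most $1+Jw$ probes.

For $v\in\mathcal N$, define

$$h(v)=\mathbf E_vw(X_{[0,2k]}),\quad \eta(v)=\mathbf E_vw(X_{[0,3k]}),\quad \zeta(v)=\mathbf P_v(X\text{ meets }B_1\text{ by time }3k).$$

Set $h(v)=1$ for invented identifiers.

If $|U|\le N/2$, the variational characterisation of $\lambda_2$ gives $|U|\le2|\partial U|/\lambda$. A stationary walk enters $U$ at rate $|\partial U|/(\lambda N)$. It therefore meets $U$ by time $3k$ with probability at most $4k|\partial U|/(\lambda N)$. It also jumps at mean rate at most $\tau$. By (5),

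$$\sum_{v\in\mathcal N}h(v)\le\sum_{v\in\mathcal N}\eta(v)\le4\xi N,\qquad \sum_{v\in\mathcal N}\zeta(v)\le4kA.\tag{7}$$

For a given stage, let $\mathbf P^\circ$ and $\mathbf E^\circ$ denote probability and expectation restricted to the event that the stage is reached and the true scout avoids $B$ up to time $k$. We do not renormalise them. By (3),

$$\mathbf P^\circ(s=v)\le1/N+K^{-4}.\tag{8}$$

As $A\le\xi K$, it follows that whenever $K^4\ge N$,

$$\mathbf E^\circ\eta(s)\le8\xi,\qquad \mathbf E^\circ\zeta(s)\le8\xi kK/N.\tag{9}$$

Let $S=\mathcal M\cap\mathcal N$ be the set of real marks, and put $\rho=\rho(S)$ and $W=\sum_{v\in\mathcal M}h(v)$. The next lemma says that there are many real marks, and that walks from the marks are rarely disturbed.

**Lemma 1** *In a late stage, $\mathbf E^\circ W=O(\xi K)$ and $\mathbf P^\circ(|S|<\theta K)=O(\theta+\xi)$.*

Its proof is in the appendix. We now bound the errors of the two measurements.

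**Proposition 2** *In a late stage,*

$$\mathbf E^\circ\Big|\bar H-\frac\rho N\Big|=O\Big(\frac\xi\theta\Big)\frac{kK}N,\qquad 
\mathbf E^\circ\Big[\big|\,|\mathcal M|\bar R-\rho\,\big|\ ;\ \text{Step 4 is run}\Big]=O(\xi)\,kK .$$

*Proof:* Condition on the execution up to the end of Step 2. For a walk of Step 3, let $H$ indicate that it scores. Let $H^0$ indicate that its true walk is in $S$ at one of the times $2k,\dots,3k-1$. A walk whose true walk meets no liar is either exact or aborted. Therefore

$$H^0-H^0w(X_{[0,3k]})\le H\le H^0+\mathbf 1\{X\text{ meets }B_1\text{ by time }3k\}.\tag{10}$$

The $M$ variables $H^0$ are independent and identically distributed. By Proposition 1, (3) and (6), their mean is within a factor $1\pm\xi$ of $\rho/N\le kK/N$. By (6), their average has standard deviation at most

$$\sqrt{\frac{2kK}{NM}}\le2k\sqrt{\frac{\tau\mu}N}=\frac{2\xi kK_*}N\le\frac{2\xi}\theta\,\frac{kK}N .$$

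The upward error in (10) has mean $\zeta(s)$. The downward error has mean at most

$$\sum_{j=2k}^{3k-1}\mathbf E_s\Big[\mathbf 1\{X_j\in S\}\big(w(X_{[0,k]})+w(X_{[k,j]})+w(X_{[j,3k]})\big)\Big].$$

Fix $j$, and consider the three terms in turn.

- Given the path up to time $k$, the event $X_j\in S$ has probability at most $2K/N$. The first term is thus at most $2K\eta(s)/N$.
- Bound the law of $X_k$ by twice the uniform law, and reverse time on $[k,j]$. As $j-k\le2k$, the second term is at most $(2/N)\sum_{v\in S}h(v)\le2W/N$.
- By the Markov property at time $j$, the third term is at most $2W/N$.

The downward error therefore has mean at most $(2k/N)(K\eta(s)+2W)$. The first claim now follows from (9) and Lemma 1.

For the second claim, condition on the execution up to Step 4. For a tour started in $S$, let $Y=|\mathcal M|\min(T_S,k)$, computed on its true walk. For a tour started at an invented identifier, let $Y=0$. These $\ell$ variables are independent, lie in $[0,kK]$, and have mean $\rho$.

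Given the start $v$, the record multiplied by $|\mathcal M|$ differs from $Y$ with probability at most $h(v)$, and by at most $k|\mathcal M|$. The conditional mean of $\big||\mathcal M|\bar R-\rho\big|$ is thus at most $\xi kK+kW$. Lemma 1 completes the proof. $\square$

This proof shows why the two kinds of fault have different prices. Silence can only remove scores, and it removes a small fraction of them. A liar can create a score in any walk that it captures. We take $K\geq\sqrt\ell A$ so that true scores outnumber forged ones.

### 3.4 Accuracy/Complexity trade-off

**Theorem 1** *There are absolute constants $\Gamma,c,C>0$ with the following property. In the model above, suppose that (4) holds. Then there is a set of at most $\epsilon N$ peers such that, for every initiator outside this set and every adversary, with probability at least $0.9$, Tour&Collide stops within $CQ$ probes and $|\widehat N-N|\le\epsilon N$.*

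*Proof:* **Initiators.** Exclude those from which a CTRW meets $B$ by time $k_1$ with probability above $0.01$. Also exclude those from which its expected number of jumps by time $k_1$ exceeds $K_*/\mu$. By (5), the averages of these two quantities over all initiators are at most $\xi$ and $\tau k_1\le K_*/(\mu\ell)$. The excluded fraction is at most $100\xi+1/\ell$, which is at most $\epsilon$ once $\Gamma\ge101$. Fix any other initiator.

**Early stages.** Given $s$ and the marks, (3) and the upper bound in (10) show that a walk scores with probability at most $kK(1/N+K^{-4})+\zeta(s)$. By (7), (8) and Markov's inequality, the $\mathbf P^\circ$-probability that at least $\ell$ walks score is at most

$$\frac M\ell\,(kK+4kA)\Big(\frac1N+\frac1{K^4}\Big)\le5\Big(\frac K{K_*}\Big)^2+\frac{10}{\ell K^2}.$$

The sum over early stages is $O(\theta^2+\xi)$.

**Late stages.** Call a late stage *good* if the following conditions hold:

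- $|S|\ge\theta K$;
- $\bar H$ is within a factor $1\pm\epsilon/3$ of $\rho/N$;
- if Step 4 is run, $|\mathcal M|\bar R$ is within a factor $1\pm\epsilon/3$ of $\rho$.

The first condition gives $\rho\ge\theta kK/3$, by Proposition 1 and (5). By Lemma 1, Proposition 2 and Markov's inequality, a late stage fails to be good with $\mathbf P^\circ$-probability

$$O\Big(\theta+\frac{\xi}{\theta^2\epsilon}\Big)=O\Big(\theta+\frac1{\theta^2\Gamma}\Big).$$

Let $\mathcal G$ be the event that the true scout avoids $B$ up to time $k_1$, the algorithm does not stop in an early stage, and every late stage reached is good. There are $O(\log(1/\theta))$ late stages. Choosing $\theta$ small and then $\Gamma$ large, we obtain $\mathbf P(\mathcal G)\ge0.91$.

If stage $K_1$ is reached and is good, the number of scores in it is

$$M\bar H\ge\frac{K_1}{2k_1\tau\mu}\cdot\frac{\theta k_1K_1}{6N}\ge\frac\ell{12\theta}\ge\ell .$$

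On $\mathcal G$, the algorithm therefore stops in a good stage, and

$$1-\epsilon\le\frac{1-\epsilon/3}{1+\epsilon/3}\le\frac{\widehat N}N\le\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon .$$

**Cost.** We bound the expected cost restricted to $\mathcal G$. The scout contributes at most $1+K_*/\mu$.

Steps 2 and 3 of a stage use at most $2M$ capped walks from $s$, and at most $K/\mu$ other probes. Note that $J\le2k\tau/\xi$. If $K^4\ge N$, then (9) bounds the expected cost of these steps by

$$K/\mu+2M(1+8\xi J)=O(K/\mu).$$

These terms sum to $O(K_1/\mu)$. If $K^4<N$, the cost is always at most $K/\mu+2MJ=O(\sqrt\ell K/\mu)$. These terms sum to $O(\sqrt\ell N^{1/4}/\mu)=O(K_*/\mu)$.

When $|S|\ge\theta K$, Step 4 has conditional expected cost at most $\ell(1+JW/(\theta K))$. By Lemma 1 and (5), it contributes $O(\ell k\tau/\theta)=O(K_*/(\theta\mu))$ for each late stage.

Since $K_*\le K_1\le4\Gamma\mu Q/\theta$, the total is at most $C'Q$ for an absolute constant $C'$. Take $C=100C'$. By Markov's inequality, the probability that $\mathcal G$ holds and the cost exceeds $CQ$ is at most $0.01$. $\square$

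To compare with Sample&Collide, take $\lambda=\lambda_2$, $D=\bar d$ and $\mu=1$. As long as $a\le\sqrt{\bar d\lambda_2N}$, the bound (1) exceeds $Q$ by a factor of order $\sqrt{\bar d/\lambda_2}\,\log N$. With $B$ empty and $a=0$, condition (4) fails only when (1) is already $\Omega(N)$, the cost of probing every peer. Our accuracy guarantee holds in probability, whereas that of [14] is an asymptotic mean square error under exact sampling.

## 4 Optimality

In this section a *protocol* is any randomised, adaptive rule for choosing probes and returning an estimate. It may depend on all the parameters in the following statement.

**Theorem 2** *There is an absolute constant $c_1>0$ with the following property. Let $0<\epsilon\le1/10$, $D\ge4$, $0<\lambda\le c_1D$, $a\ge0$ and $\mu=\max(1,\lambda)$. Let $N$ be such that the quantity (2) satisfies $\mu Q\le c_1N$.*

*Suppose that a protocol, started at a uniformly random peer, returns within $q$ probes an estimate of relative error at most $\epsilon$, with probability at least $2/3$. Suppose that it does so on every balanced overlay with between $N$ and $2N$ peers and $\lambda_2\ge\lambda$, for every set $B=B_1$ of at most half the peers with $|\partial B|\le a$, and for every adversary. Then $q\ge c_1Q$.*

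We first construct overlays whose long-range links are expensive to find. We then show that many such links must be followed.

### 4.1 A family of overlays

The *$u$-fold blow-up* of a graph replaces each node by $u$ copies, and joins all copies of adjacent nodes. By [5] and Cheeger's inequality, there is an even $r_0\ge2000$ such that, for every even $r\ge r_0$, some cubic graph on $r$ nodes has spectral gap at least an absolute positive constant.

Fix such an $r$, and positive integers $d$ and $u$. Put $g=rd$. An overlay with $n$ *cells* is built as follows.

1. Each cell has a *core* of $g$ nodes, namely the $d$-fold blow-up of the cubic graph.
2. Each cell has 20 *ports*. They are assigned distinct, uniformly random core nodes, called their *exits*. Each port also has $d$ further nodes, its *stubs*, joined to its exit.
3. The $20n$ ports are paired uniformly at random. For each pair, called a *link*, all stubs of one port are joined to all stubs of the other.
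4. The whole graph is blown up $u$-fold.

The result has $nu(g+20d)$ peers, with degrees in $[ud,4ud]$. Before Step 4, identifiers are assigned by a uniform injection into a large fixed set. After it, a copy is named by its original identifier and its copy number. Lists are given in the order of identifiers.

**Lemma 2** *There is an absolute constant $0<\kappa\le1$ such that this overlay has spectral gap at least $\kappa u/r$, with probability at least $1-4/n$.*

The proof is in the appendix.

### 4.2 Forging collisions

Consider the following game. A player knows one cell. A port is *free* until its partner has been revealed. A *move* selects a free port of a known cell and reveals its partner, whose cell becomes known. Cells are named in order of discovery.

**Lemma 3** *Let $0<\epsilon\le1/10$, $n\le n'\le(1+4\epsilon)n$ and $1\le t\le n/100$. Consider a player who makes at most $t$ moves.*

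*(a) The transcripts for uniform pairings on $n$ cells and on $n'$ cells are within variation distance $4\epsilon t/\sqrt n$.*

*(b) On $n'$ cells, there is a randomised adversary that brings the transcript within variation distance $0.01$ of the transcript for $n$ cells. It selects a set of links in advance, independently of the starting cell, of expected size at most $1680\epsilon t$. During the game it re-pairs only free ports of the selected links.*

*Proof:* Suppose that $j<t$ moves have been made and that port $x$ is selected. The number of other free ports is $F=20n-2j-1$ or $F'=20n'-2j-1$. Let $z\le20t$ of them belong to known cells.

With probability $z/F$, respectively $z/F'$, there is a *collision*: the partner of $x$ is uniform among these $z$ ports. Otherwise it is a uniform port of a new cell. Note that $F'-F\le80\epsilon n$, and that both $F$ and $F'-z$ are at least $19n$.

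(a) The relative entropy of the first law of the move with respect to the second is at most their chi-square divergence, which equals

$$\frac{z(F'-F)^2}{F^2(F'-z)}\le\frac{19\epsilon^2t}n .$$

The chain rule and Pinsker's inequality give the claim.

(b) Define

$$\phi=\frac{z(F'-F)}{F(F'-z)}\le\frac{\epsilon z}{4n},\qquad\text{so that}\qquad\phi+(1-\phi)\frac z{F'}=\frac zF .\tag{11}$$

The adversary will force a collision with probability exactly $\phi$.

Put $\alpha=10\epsilon t/n$ and $\beta=1/(20t)$. In advance, make each port a *trigger* with probability $\alpha$. For each $i\ge1$, give each port *colour* $i$ with probability $\beta$. All these choices are independent of each other and of the pairing.

When the selected port $x$ is a trigger, the adversary takes the first colour it has not yet used. If any of the $z$ ports has that colour, it picks one such port $y$ uniformly. It then *switches* with probability

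$$\frac{\phi}{\alpha(1-(1-\beta)^z)} .$$

This is at most one, because $\beta z\le1$ makes the denominator at least $\alpha\beta z/2=\epsilon z/(4n)$. A switch replaces the current pairs $\{x,x'\},\{y,y'\}$ by $\{x,y\},\{x',y'\}$. It changes nothing if $x'=y$. The current partner of $x$ is then revealed.

We claim that two properties hold before each move, conditionally on the transcript and on all triggers, colours and decisions examined so far. First, the current pairing of the free ports is uniform. Second, the trigger indicators of the free ports and the unused colours have their original law, independently of that pairing.

Indeed, the decision to switch and the choice of $y$ do not use the pairing. Without a switch, revealing one pair leaves the others uniform. A switch commutes with all permutations of the free ports other than $x$ and $y$, so it also leaves their pairing uniform. Finally, a move examines only the trigger indicator of $x$, which ceases to be free, and at most one colour, which is never reused. The claim follows by induction.

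Each move thus involves a switch with probability $\phi$, with $y$ uniform among the $z$ ports. By (11), the transcript has exactly the law for $n$ cells.

Now allow only $m=\lfloor100\alpha t\rfloor$ colours, and stop switching when they run out. The expected number of selected triggers is at most $\alpha t$. This modification therefore affects the transcript with probability at most $0.01$.

Select the initial links that contain a trigger or a port with one of the first $m$ colours. Their expected number is at most

$$20n'(\alpha+m\beta)\le120n'\alpha\le1680\epsilon t .$$

The ports of these links are initially paired among themselves, and each switch preserves this property. Hence no other link is ever altered. $\square$

### 4.3 Proof of Theorem 2

**Parameters.** If $\lambda\le\kappa/r_0$, take $u=1$ and let $r$ be the largest even integer not exceeding $\kappa/\lambda$. Otherwise take $r=r_0$ and $u=\lceil\lambda r_0/\kappa\rceil$. In both cases $\kappa u/r\ge\lambda$.

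For small $c_1$ we have $u\le D/4$. Put $d=\lfloor D/(4u)\rfloor$, so that the overlays are balanced. Set

$$n=\Big\lceil\frac N{u(g+20d)}\Big\rceil,\qquad n'=\lceil(1+3\epsilon)n\rceil,\qquad t=\Big\lfloor\frac1\epsilon\max\Big(\frac{\sqrt n}{400},\frac a{4\cdot10^5\,du^2}\Big)\Big\rfloor .$$

Write $\asymp$ for equality up to absolute constant factors. Then $u\asymp\mu$, $r\asymp\mu/\lambda$ and $g\asymp D/\lambda$. The hypothesis $\mu Q\le c_1N$ implies $N\lambda/(\mu D)\ge(c_1\epsilon)^{-2}$. For small $c_1$, it follows that

$$n\asymp\frac{N\lambda}{\mu D},\qquad n\ge\frac{400}{\epsilon^2},\qquad gt\asymp Q,\qquad 1\le t\le\frac n{100}.$$

In particular, $n'\le(1+4\epsilon)n$. Both overlays have between $N$ and $2N$ peers. Since $1+\epsilon<(1-\epsilon)(1+3\epsilon)$, no estimate is accurate for both.

**Two experiments.** The first experiment uses $n$ cells and no liars. The second uses $n'$ cells. If the first term attains the maximum in the definition of $t$, the second experiment has no liars either.

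Otherwise, the liars are all copies of the stubs of the links selected in Lemma 3(b). They answer according to the current pairing. Each such link contributes $2du^2$ edges to $\partial B$. By Markov's inequality, $|\partial B|\le a$ with probability at least $0.99$. Stubs form less than one hundredth of the overlay, so the liars are a minority.

In either case, Lemma 3 shows that transcripts of at most $t$ moves in the two experiments are within variation distance $0.01$.

**From probes to moves.** Cut the protocol off after $q$ probes. A probe to a copy can be answered by probing the original node, so we work before the final blow-up. The initiator is a core node with the same probability in both experiments, and this probability is at least $0.99$.

In that case, a player of the game can simulate the protocol. The player draws the identifiers and exit positions as cells become known, and makes a move whenever the protocol probes the exit of a free port. No other moves are needed, because the protocol learns a stub's identifier only after its port has ceased to be free. In the second experiment, the adversary observes these probes and performs the corresponding switches during the first $t$ moves.

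Condition on the history of the simulation, including the exit positions of ports that are no longer free. In each cell, the exits of the free ports are placed uniformly among the core nodes that are neither probed nor disclosed as exits. If the cell has received fewer than $g/4$ probes, the next probe there causes a move with probability at most

$$\frac{20}{3g/4-20}\le\frac{40}g .$$

At most $4q/g$ cells receive $g/4$ probes or more, and each accounts for at most 20 moves. The expected number of moves is therefore at most $120q/g$.

Suppose that $q<gt/12000$. More than $t$ moves are then needed with probability at most $0.01$. Consider the event that the initiator is a core node and that the protocol returns, within $t$ moves, an estimate accurate for the smaller size.

In the first experiment, this event has probability at least $2/3-0.03$. The three losses account for the spectral gap, the initiator and the number of moves. In the second experiment, it therefore has probability at least $2/3-0.04$.

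But the instance in the second experiment satisfies the hypotheses of the theorem with probability at least $0.98$. The estimate is thus accurate for the larger size with probability at least $2/3-0.02$. These two events are disjoint, which is a contradiction.

Hence $q\ge gt/12000\asymp Q$. Decreasing $c_1$ if necessary completes the proof. $\square$

## 5 Conclusion

Tour&Collide combines truncated tours with collision counting. It needs no prior bound on the system size, and it withstands both silent and lying peers. For balanced overlays with $D\ge4$ and $\lambda\le c_1D$, in the sublinear range common to Theorems 1 and 2, the optimal number of probes is

$$\Theta\left(\frac1\epsilon\Big(\sqrt{\frac{DN}\lambda}+\frac a\lambda\Big)\right)\ \text{ if }\lambda\le1,\qquad 
\Theta\left(\frac1\epsilon\Big(\frac{\sqrt{DN}}\lambda+\frac a{\lambda^2}\Big)\right)\ \text{ if }\lambda>1 .$$

Under condition (4) with $\mu=1$, the first upper bound holds on every overlay, with $D$ bounding only the average degree.

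Our analysis does not cover a constant fraction of faulty peers, or an adversary who knows the initiator's future random choices.

## 6 Appendix

### 6.1 Proof of Lemma 1

**The case $\mu=1$.** Condition on the past at the start of a trial. Let $U$ be the current set of real marks, and let $\sigma\geq 0$ be the first time at which the true walk is outside $U$. By (3) and (5), the restriction of $p_1$ to $U$ has norm at most $1/12+e^{-1}<1/2$. Hence

$$\mathbf P_s(\sigma>k)\le\sqrt K\,2^{-k}\le\xi .$$

Call the trial *clean* if $\sigma\le k$ and the true walk avoids $B$ during $[0,\sigma)$. A clean trial adds the new real mark $X_\sigma$. Let $Z=h(X_\sigma)$ for a clean trial, and $Z=1$ otherwise.

On $\{\sigma\le k\}$, the variable $Z$ is at most the conditional mean of $w(X_{[0,3k]})$ given the path up to $\sigma$. For a clean trial, this follows from the strong Markov property and $\sigma+2k\le3k$. For any other trial, the weight is already one. Thus $Z$ has mean at most $\eta(s)+\xi$.

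Each trial adds at most one mark, and $h\le1$. Both $W$ and $K-|S|$ are therefore at most the sum of the $K$ variables $Z$. By (9), this sum has $\mathbf E^\circ$-mean at most $9\xi K$. Both claims follow, the second by Markov's inequality.

**The case $\mu>1$.** Here all degrees lie in $[D/8,D]$, and $K/2\le MkD\le K$ by (6). Condition on the past at the start of Step 2.

If a true walk has weight less than one, the simulation marks exactly the neighbours of $X_k,\dots,X_{2k-1}$. Any other walk adds at most $kD$ marks. By (6) and (7), the conditional mean of $W$ is at most

$$MkD\,\eta(s)+Mk\,\frac2N\sum_{v\in\mathcal N}d_vh(v)\le K(\eta(s)+8\xi).$$

Together with (9), this proves the first claim.

For $v\in\mathcal N$, let $f(v)$ count the pairs consisting of a true walk and a time $j\in\{k,\dots,2k-1\}$ for which $X_j$ is adjacent to $v$. Expand the mean of $\sum_vf(v)^2$. Two observations from different walks contribute at most

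$$\sum_v(2d_v/N)^2\le4D^2/N .$$

For two observations of one walk, at times $j\le j'$, bound the law of $X_j$ by $2/N$ and apply (3) to the neighbourhood of $v$. Their contribution is at most

$$\sum_v\frac2N\Big(\frac{d_v^2}N+d_ve^{-(j'-j)}\Big)\le\frac{2D^2}N+2De^{-(j'-j)} .$$

Summing, and using (5), we obtain

$$\mathbf E^\circ\sum_vf(v)^2\le\frac{4K^2}N+2K\,\frac{e+1}{e-1}\le5K .$$

By (9) and Markov's inequality, at least half the true walks have weight less than one, except with $\mathbf P^\circ$-probability at most $16\xi$. In that case

$$\sum_{v\in S}f(v)\ge\frac M2\cdot\frac{kD}8\ge\frac K{32},$$

and the Cauchy–Schwarz inequality gives $|S|\ge(K/32)^2/\sum_vf(v)^2$. A last application of Markov's inequality yields $\mathbf P^\circ(|S|<\theta K)\le16\xi+5120\,\theta$. $\square$

### 6.2 Proof of Lemma 2

The Laplacian of a $u$-fold blow-up acts as $u$ times the original Laplacian on functions that are constant on each set of copies. It acts as multiplication by $ud_v$ on functions of zero sum supported on the copies of $v$. Blowing up a connected graph with gap $\gamma$ thus gives a gap of at least $u\min(\gamma,1)$. In particular, each core has gap $\Omega(d)$, and it suffices to treat $u=1$.

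Consider the multigraph whose nodes are the cells and whose edges are the links. Suppose that a set of $j\le n/2$ cells has fewer than $j$ outgoing links. Then some $i\geq19j$ of its $20j$ ports are paired among themselves. For a given set of $i$ ports, this has probability at most

$$\big(i/(20n)\big)^{i/2}\le(j/n)^{19j/2}.$$

There are at most $(en/j)^j$ choices of the cells, and at most $(20e)^j$ choices of the ports. The total probability is at most

$$\sum_{j\le n/2}\big[20e^2(j/n)^{17/2}\big]^j\le\sum_{j\le n/2}(j/n)^j\le\frac4n .$$

Outside this event, the multigraph has isoperimetric constant $I\ge1$ and maximum degree $\Delta\le20$. Cheeger's inequality, $\lambda_2\ge I^2/(2\Delta)$ (see [15]), shows that its gap is at least $1/40$.

Let $f$ be a function on the overlay, and let $\mathcal E$ be the sum of its squared differences along edges. Write $\bar f_C$ for its mean on the core of cell $C$, and $\bar f$ for the average of these means. The gap of the cores gives

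$$V:=\sum_C\ \sum_{v\in\operatorname{core}(C)}(f(v)-\bar f_C)^2=O(\mathcal E/d).$$

The two exits of a link are joined by $d$ edge-disjoint paths of length three, and different links use different edges. The squared differences of $f$ between linked exits therefore sum to at most $3\mathcal E/d$. As all exits are distinct,

$$\sum_{\text{links }CC'}(\bar f_C-\bar f_{C'})^2\le3V+9\mathcal E/d=O(\mathcal E/d).$$

The gap of the multigraph now gives $\sum_C(\bar f_C-\bar f)^2=O(\mathcal E/d)$. Compare each stub with its exit, and each core node with the mean of its core. This yields

$$\sum_v(f(v)-\bar f)^2=O\Big(\mathcal E+dV+(g+20d)\sum_C(\bar f_C-\bar f)^2\Big)=O(r\mathcal E).$$

By the variational characterisation, the spectral gap is $\Omega(1/r)$. $\square$
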